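# On the classes which lie in convex hulls of small sets

Claude

*Autonomous unpublished manuscript*

## Abstract

The convex hull of a class with polynomial covering numbers has entropy $O(\varepsilon^{-p})$ for some $p<2$. We ask whether, conversely, every convex symmetric class with this entropy lies in the convex hull of a small set. If "small" means having polynomial covering numbers, this is true exactly when $p<1$, and the critical covering exponent is $p/(1-p)$. If it means having a finite pseudo-dimension, it is true for $p<1/2$ and false for $p>1/2$. For balls of reproducing kernel Hilbert spaces the two thresholds are $2$ and $2/3$. No value of $p$ suffices if the small set must be a VC class of sets. Instead, a kernel ball, or any convex symmetric class with $p<1$, lies in a multiple of the hull of such a class if and only if its domain has a finite box dimension.

**Keywords:** Convex hulls, VC-hull classes, covering numbers, pseudo-dimension, kernels

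## 1. Introduction

A standard way of showing that a class of functions is learnable is to place it in the convex hull of a much smaller class. Dudley (1987) proved that if the smaller class has covering numbers $O(\varepsilon^{-V})$, then its hull has entropy $O(\varepsilon^{-p})$ for every $p>2V/(V+2)$. The endpoint was reached by Ball and Pajor (1990) for sequences, and by van der Vaart and Wellner (1996) and Carl (1997) in general. Mendelson (2001) made the constants explicit and estimated the fat-shattering dimension of the hull. The latter estimate was sharpened by Mendelson and Vershynin (2004).

All these results lead from the small set to its hull. We go in the opposite direction. Suppose that a convex class has the entropy which these theorems predict. Is there a small set which accounts for it?

The word "small" has three common meanings here. From the most restrictive to the least, the set may be a VC class of sets, a class of finite pseudo-dimension, or a class with polynomial covering numbers. The first two lead to the *VC-hull* and *VC-subgraph hull* classes of Dudley (1987). We show that the three questions have different answers, and we find the critical exponent for each.

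The closest earlier converse known to us is due to Talagrand (1987): a subset of a Hilbert space with a finite Gaussian mean width lies in the closed convex hull of a sequence whose norms are $O(1/\sqrt{\log j})$. See Hu and Wang (2026) for the failure of such representations under heavier tails. Talagrand's theorem concerns one Hilbert norm, and its sequence may have exponential covering numbers. We need polynomial covering numbers with respect to all measures at once. Dudley (1987) compared the hull conditions with other sufficient conditions for the central limit theorem, but we have not seen the critical exponents considered there or elsewhere. Our estimate for kernel balls is related to known comparisons between $L_2$ entropy and uniform widths (Steinwart, 2017). Particular smoothness classes have been placed in the hull of half-spaces by Barron (1993) and by Mao et al. (2024).

The positive results begin with a change of density, which puts the class inside an ellipsoid with polynomially decaying axes. Kashin's theorem then replaces each block of axes by a few bounded functions. To obtain sets, we cut these functions into sparse pieces in such a way that different scales cannot cooperate in shattering a sample. The negative results all come from one class of linear functions on the discrete cube.

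Section 2 contains the constructions of small sets, and Section 3 shows that the exponents obtained there cannot be improved.

### 1.1 Definitions, notation and known results

A *class* is a nonempty, uniformly bounded set of real functions on a set $\Omega$. Sets are identified with their indicator functions, and all measures are finitely supported. We write $N(\varepsilon,A,d)$ for the least number of closed balls of radius $\varepsilon$ which cover $A$ in a pseudometric $d$, and put
$$N(\varepsilon,F)=\sup_\mu N\big(\varepsilon,F,L_2(\mu)\big),$$
where $\mu$ ranges over the probability measures on $\Omega$.

A class has *covering exponent* $V>0$ if $N(\varepsilon,F)\le\gamma\varepsilon^{-V}$ for some $\gamma$ and all $0<\varepsilon\le1$. It has *entropy exponent* $p>0$ if $\log N(\varepsilon,F)\le\gamma\varepsilon^{-p}$ for some $\gamma$ and all $\varepsilon>0$. Neither exponent is required to be minimal. Unless they are called absolute, constants $C$ may depend on the class and on the exponents.

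The *pseudo-dimension* of $F$ is the VC dimension of the sets $\{(x,t): f(x)>t\}$, $f\in F$. For a class of sets it equals the VC dimension. A pointwise increasing sequence of functions has pseudo-dimension at most $1$.

**Definition 1.1** *A class $G$ generates a class $K$ if $K\subset B\cdot\overline{\mathrm{absconv}}(G)$ for some $B<\infty$. Here $\mathrm{absconv}$ is the symmetric convex hull, and the closure is pointwise.*

This relation is transitive. A class $K$ induces pseudometrics on its domain,
$$d_K(x,y)=\sup_{f\in K}|f(x)-f(y)|,\qquad d_\nu(x,y)=\Big(\int|f(x)-f(y)|^2\,d\nu(f)\Big)^{1/2},$$
where $\nu$ is a probability measure on $K$. The upper *box dimension* of the domain is
$$\dim(\Omega,d_K)=\limsup_{\varepsilon\to0}\frac{\log N(\varepsilon,\Omega,d_K)}{\log(1/\varepsilon)}.$$

A *kernel class* is a class of the form $K_\Phi=\{\langle a,\Phi(\cdot)\rangle:\|a\|\le1\}$, where $\Phi$ is a bounded map from $\Omega$ into a Hilbert space. These are the unit balls of reproducing kernel Hilbert spaces with bounded kernels. For such a class, $d_K(x,y)=\|\Phi(x)-\Phi(y)\|$.

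The theorem whose converse we seek is the following (van der Vaart and Wellner, 1996; Carl, 1997; Mendelson, 2001).

**Theorem 1.2** *A class generated by a class with covering exponent $V$ has entropy exponent $2V/(V+2)$.*

We use four other classical facts. The first is due to Haussler (1995), and the second to Assouad (1983), combined with Sauer's lemma. The last two are the theorem of Kashin (1977) and Sudakov's inequality (see Pisier, 1989).

**Theorem 1.3**

1. *A class of pseudo-dimension at most $d$, where $d\ge1$, has covering exponent $2d$.*
2. *If a class of sets $F$ has VC dimension at most $d$, then its dual class $\{f\mapsto f(x):x\in\Omega\}$ has VC dimension less than $2^{d+1}$. Hence any $M$ members of $F$ cut $\Omega$ into at most $(M+1)^{2^{d+1}}$ cells.*
3. *For every $m$ there is a linear map $U:\mathbb R^m\to\mathbb R^{2m}$ with $\|a\|_2\le\|Ua\|_1\le C\|a\|_2$, where $C$ is absolute.*
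4. *If $A\subset\ell_2^n$ is bounded and $g$ is a standard Gaussian vector, then $\log N(\varepsilon,A,\ell_2^n)\le C\varepsilon^{-2}(\mathbb E\sup_{a\in A}\langle g,a\rangle)^2$, where $C$ is absolute.*

### 1.2 The main results

We treat two cases together. Given an entropy exponent $p$, put
$$\kappa=\frac1p-1\ \text{ for convex symmetric classes},\qquad \kappa=\frac1p-\frac12\ \text{ for kernel classes}.$$

**Theorem 1.4** *Let $K$ be a convex symmetric class, or a kernel class, with entropy exponent $p$.*

1. *If $0<1/V<\kappa$, then $K$ is generated by a class whose covering numbers are $O(\varepsilon^{-V})$, even in the supremum norm.*
2. *If $\kappa>1$, then $K$ is generated by a bounded increasing sequence of functions.*

**Theorem 1.5** *In each of the two cases, and for every $p$ with $\kappa\ge0$, there is a class $K$ with entropy exponent $p$ such that:*

1. *If $1/V>\kappa$, no class with covering exponent $V$ generates $K$.*
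2. *If $\kappa<1$, no class of finite pseudo-dimension generates $K$.*
3. *No VC class of sets generates $K$.*

The critical values of $p$ for the converse of Theorem 1.2 are therefore as follows.

| Generating class | Convex symmetric classes | Kernel classes |
|---|---|---|
| Polynomial covering numbers | $1$ | $2$ |
| Finite pseudo-dimension | $1/2$ | $2/3$ |
| VC class of sets | $0$ | $0$ |

In the second row, an arbitrarily large finite pseudo-dimension gives the same threshold as pseudo-dimension $1$. We do not decide the boundary cases $1/V=\kappa$ and $\kappa=1$.

The third row shows that an entropy exponent cannot guarantee generation by a VC class of sets. The missing condition is on the domain.

**Theorem 1.6** *Let $K$ be either a kernel class or a convex symmetric class with an entropy exponent $p<1$. Then $K$ is generated by a VC class of sets if and only if $\dim(\Omega,d_K)<\infty$. For a kernel class, the VC dimension may be taken to be at most $C(1+\dim(\Omega,d_K))$, where $C$ is absolute.*

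The criterion fails at $p=1$ (Remark 3.5), and the linear bound on the VC dimension is of the best possible order (Remark 2.8).

## 2. Constructing small generating sets

We first represent the class by linear functionals on a thin subset of $\ell_2$. All three kinds of generating sets are built from this representation.

### 2.1 A change of density

Let $A$ be a nonzero real matrix indexed by finite sets $I\times J$, and let $\nu$ and $\mu$ be strictly positive weights on $I$ and $J$. Write its singular value decomposition as
$$A(f,x)=\sum_j s_j\varphi_j(f)\psi_j(x),\qquad s_1\ge s_2\ge\dots>0,$$
where $(\varphi_j)$ is orthonormal in $L_2(\nu)$ and $(\psi_j)$ is orthonormal in $L_2(\mu)$. Fix $r>0$ and set $\Psi=\sum_js_j^r$.

The next lemma uses the extremal argument of Lewis (1978). For $r=1$ it is essentially the known dual description of factorization through a Hilbert space by weighted trace norms (see Lee et al., 2008).

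**Lemma 2.1** *For every $\nu$ there is a strictly positive probability measure $\mu$ such that*
$$\sum_js_j^r\psi_j(x)^2\le2\Psi\qquad\text{for every }x\in J.\tag{2.1}$$
*Moreover, there are strictly positive probability measures $\nu$ and $\mu$ for which (2.1) holds and $\sum_js_j^r\varphi_j(f)^2\le2\Psi$ for every $f\in I$.*

**Proof:** Put $v_x=(\nu(f)^{1/2}A(f,x))_{f\in I}$ and $M=\sum_x\mu(x)\,v_x\otimes v_x$. On the span of the vectors $v_x$, which does not depend on $\mu$, the operator $M$ is positive definite with eigenvalues $s_j^2$. Thus $\Psi=\mathrm{tr}\,M^{r/2}$ is differentiable in $\mu$, and
$$\frac{\partial\Psi}{\partial\mu(x)}=\frac r2\langle M^{r/2-1}v_x,v_x\rangle=\frac r2\,h(x),\qquad\text{where } h=\sum_js_j^r\psi_j^2.$$

Let $\mu_0$ be the uniform probability measure on $J$, and maximize $\Psi$ over the compact convex set of probability measures $\mu\ge\mu_0/2$. For every $x$ this set contains $(\mu_0+\delta_x)/2$, and the derivative at the maximum towards that measure is nonpositive. Since $h\ge0$, it follows that $h(x)/2\le\int h\,d\mu=\Psi$.

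For the second assertion, maximize over $\nu$ and $\mu$ together, with the same restriction on both, and apply this argument to each variable. ■

**Proposition 2.2** *Let $K$ be as in Theorem 1.4 and let $0<\alpha<\kappa$. There are constants $C,\theta>0$ and a map $\Phi=(\Phi_j)_{j\ge1}:\Omega\to\ell_2$ such that:*

1. *Every $f\in K$ has the form $\langle a_f,\Phi(\cdot)\rangle$ with $\|a_f\|\le C$.*
2. *$\sum_jj^{2\alpha}\Phi_j(x)^2\le C$ for every $x$.*
3. *$\|\Phi(x)-\Phi(y)\|\le C\,d_K(x,y)^\theta$ for every $x,y$.*
4. *For every finite $J\subset\Omega$ there is a probability measure $\nu$ on $K$ such that $d_K\le C\,d_\nu^\theta$ on $J$.*

**Proof:** Suppose that an operator from a Euclidean space into some $L_2(\mu)$ maps the unit ball into $K$, and let $(s_j)$ be its singular values. Then $K$ contains a $j$-dimensional ball of radius $s_j$, so $N(s_j/2,K)\ge2^j$. By the entropy assumption,
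$$s_j\le Cj^{-1/p}.\tag{2.2}$$
In particular, $\Psi\le C$ for each fixed $r>p$.

We first construct $\Phi$ on a finite set $J\subset\Omega$, with constants independent of $J$. We may assume that $K$ does not vanish identically on $J$. Given $x,y\in J$ and a decomposition satisfying (2.1), put
$$\Lambda(u)=\sum_js_j^u\big(\psi_j(x)-\psi_j(y)\big)^2.$$
Then $\Lambda(r)\le8\Psi$, and $\Lambda$ is log-convex by Hölder's inequality.

*Convex symmetric classes.* Let $r=1-p\alpha$, so that $p<r<1$. Take any finite $I\subset K$ which does not vanish identically on $J$ and satisfies $d_I\ge d_K/2$ there. Apply the second part of Lemma 2.1 to $A(f,x)=f(x)$. The operator $\varphi\mapsto\sum_f\nu(f)\varphi(f)f$ maps the unit ball of $L_2(\nu)$ into $K$, so (2.2) holds. Set
$$\Phi_j(x)=s_j^{1-r/2}\psi_j(x),\qquad a_f=\big(s_j^{r/2}\varphi_j(f)\big)_j.$$
Assertion 1 holds for $f\in I$. Assertion 2 follows from (2.1), because $j^{2\alpha}s_j^{2-2r}\le C$. Since $r<2-r<2$, we also have, with $\theta=(2-2r)/(2-r)$,
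$$\|\Phi(x)-\Phi(y)\|^2=\Lambda(2-r)\le\Lambda(r)^{1-\theta}\Lambda(2)^\theta\le C\,d_\nu(x,y)^{2\theta}.$$

*Kernel classes.* Write $K=K_\Gamma$ and let $r=2-2p\alpha$, so that $p<r<2$. Let $I$ be an orthonormal basis of the span of $\Gamma(J)$, with all weights equal to $1$. Apply the first part of Lemma 2.1 to $A(e,x)=\langle e,\Gamma(x)\rangle$. Again (2.2) holds, and $\Gamma(x)=\sum_js_j\psi_j(x)u_j$ on $J$ for an orthonormal system $(u_j)$.

Set $\Phi_j=s_j\psi_j$. Assertion 1 holds on $J$ for all $f\in K$, and assertion 2 holds because $j^{2\alpha}s_j^{2-r}\le C$. Let $\nu$ give mass $s_j^r/\Psi$ to the function $\langle u_j,\Gamma(\cdot)\rangle\in K$. Then $\Lambda(2+r)=\Psi\,d_\nu(x,y)^2$, and with $\theta=1-r/2$,
$$\|\Phi(x)-\Phi(y)\|^2=\Lambda(2)\le\Lambda(r)^{1-\theta}\Lambda(2+r)^\theta\le C\,d_\nu(x,y)^{2\theta}.$$

In both cases $d_\nu\le d_K$ gives assertion 3 on $J$. Assertion 1 shows that $d_K(x,y)\le C\|\Phi(x)-\Phi(y)\|$ on $J$, which gives assertion 4.

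It remains to pass to all of $K$ and $\Omega$. The set $\mathcal E=\{z:\sum_jj^{2\alpha}z_j^2\le C\}$ is norm compact in $\ell_2$, the ball $\mathcal B$ of radius $C$ is weakly compact, and the inner product is continuous on $\mathcal B\times\mathcal E$. Each instance of assertions 1 and 3 therefore defines a closed subset of the compact space $\mathcal B^K\times\mathcal E^\Omega$. Any finitely many of these sets intersect, by the construction above. Hence all of them do. ■

### 2.2 Real-valued generating sets

An $m$-dimensional ellipsoid of bounded functions can be replaced by $2m$ bounded functions, at the cost of an absolute constant. This is Kashin's representation (see Lyubarskii and Vershynin, 2010).

**Lemma 2.3** *Let $b$ map $\Omega$ into the unit ball of $\ell_2^m$. There are functions $g_1,\dots,g_{2m}:\Omega\to[-1,1]$, depending on $x$ only through $b(x)$, such that $K_b\subset C\,\mathrm{absconv}\{g_1,\dots,g_{2m}\}$, where $C$ is absolute.*

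**Proof:** Take $U$ from Theorem 1.3. The functional $Ua\mapsto\langle a,b(x)\rangle$ has norm at most $1$ on a subspace of $\ell_1^{2m}$. By the Hahn–Banach theorem it is represented by a vector $(g_i(x))_i\in[-1,1]^{2m}$. Thus $\langle a,b(\cdot)\rangle=\sum_i(Ua)_ig_i$, and $\|Ua\|_1\le C\|a\|_2$. ■

**Proof of Theorem 1.4:** Choose $1/V<\alpha<\kappa$ and take $\Phi$ from Proposition 2.2. The block $(\Phi_j(x))_{2^l\le j<2^{l+1}}$ has norm at most $C2^{-l\alpha}$. By Lemma 2.3 there are sets $G_l$, each of at most $2^{l+1}$ functions bounded by $1$, such that every $f\in K$ is a uniformly convergent sum
$$f=\sum_{l\ge0}f_l,\qquad f_l\in C2^{-l\alpha}\,\mathrm{absconv}(G_l).$$
Since $\sum_l2^{-l(\alpha-1/V)}<\infty$, the class $G=\bigcup_l2^{-l/V}G_l$ generates $K$. All but $O(\varepsilon^{-V})$ of its members have supremum norm at most $\varepsilon$. This proves the first part.

If $\kappa>1$ we may take $V<1$. Enumerating $G$ as $(g_j)$, we then have $\sum_j\|g_j\|_\infty<\infty$. Let $0=h_0\le h_1\le h_2\le\cdots$ be the partial sums of the series of positive and negative parts $g_1^++g_1^-+g_2^++g_2^-+\cdots$. This sequence is bounded, and $g_j=2h_{2j-1}-h_{2j-2}-h_{2j}$. It therefore generates $G$, and hence $K$. ■

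### 2.3 VC classes of sets

A function of small supremum norm can be cut into many sparse pieces without making the total weight large. On a finite domain, sparse random pieces form a class of small VC dimension. This alone is not enough, since pieces taken from infinitely many scales could together shatter large sets. We prevent this by confining each piece to one cell of a somewhat coarser scale.

**Proposition 2.4** *Let $K=K_\Phi$ be a kernel class and let $D$ be an integer larger than $\dim(\Omega,d_K)$. Then $K$ is generated by a class of sets of VC dimension at most $CD$, where $C$ is absolute.*

**Proof:** We may assume that $\|\Phi(x)\|\le1$. Choose an integer $q_0\ge2$ so large that for every $\varepsilon\le q_0^{-8}$, the domain can be partitioned into at most $\varepsilon^{-D}$ sets of diameter at most $\varepsilon$. Put $q_i=q_0^{2^i}$. Taking common refinements gives nested partitions $\mathcal P_0,\mathcal P_1,\dots$ such that the cells of $\mathcal P_i$ have diameter at most $q_i^{-8}$ and
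$$n_i:=|\mathcal P_i|\le\prod_{j\le i}q_j^{8D}\le q_i^{16D}.$$
For $i<0$ put $\mathcal P_i=\{\Omega\}$.

*Decomposition.* Select a point in every cell. For $i\ge0$, let $\Phi^{(i)}(x)$ be the value of $\Phi$ at the point selected in the $\mathcal P_i$-cell of $x$, and let $\Phi^{(-1)}=0$. The difference $\Phi^{(i)}-\Phi^{(i-1)}$ is constant on the cells of $\mathcal P_i$, so its values span at most $n_i$ dimensions. Its norm is at most $q_{i-1}^{-8}=q_i^{-4}$ for $i\ge1$, and at most $1$ for $i=0$.

Apply Lemma 2.3 to this difference, after normalization. Write each of the resulting functions as
$$g=\int_0^1\big(\mathbf 1_{\{g>u\}}-\mathbf 1_{\{g<-u\}}\big)\,du,$$
which involves at most $n_i$ distinct nonempty sets. We obtain a family $\mathcal A_i$ of at most $2n_i^2$ unions of $\mathcal P_i$-cells, such that every $f\in K$ is a uniformly convergent sum
$$f=\sum_{i\ge0}f_i,\qquad f_i\in Cq_0^4q_i^{-4}\,\mathrm{absconv}(\mathcal A_i).\tag{2.3}$$

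*Cutting the sets.* For every $A\in\mathcal A_i$, give each cell of $A$ one of $q_i$ colours, uniformly at random and independently for all cells and all $A$. This splits $A$ into $q_i$ pieces. Let $t=48D+3$. The probability that $t$ given cells all belong to $t$ given pieces is at most $q_i^{-t^2}$; it is zero if two of the pieces come from the same $A$. The number of such choices is at most
$$(n_i\cdot2n_i^2q_i)^t\le q_i^{(48D+2)t}<q_i^{t^2}.$$
We may therefore fix a colouring in which no $t$ pieces have $t$ cells in common.

Let $L=\lceil\log_2(16D)\rceil$, so that $|\mathcal P_{i-L}|\le q_i$. Let $F_i$ consist of the intersections of the pieces with the cells of $\mathcal P_{i-L}$. Distinct members of $F_i$ which share a cell come from distinct pieces. Hence no $t$ members of $F_i$ have $t$ cells of $\mathcal P_i$ in common.

Each $A\in\mathcal A_i$ is a disjoint union of at most $q_i^2$ members of $F_i$. Since $\sum_iq_i^{-2}<\infty$, (2.3) shows that $F=\bigcup_iF_i$ generates $K$.

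*The VC dimension.* Let $Y\subset\Omega$ have $n\ge t$ points. The trace on $Y$ of a member of $F_i$ is determined by the cells of $\mathcal P_i$ which meet $Y$ and are contained in that member. Counting separately the traces with fewer than $t$ such cells and the others, we find that $F_i$ has at most
$$\sum_{j<t}\binom nj+t\binom nt\le t\Big(\frac{en}t\Big)^t$$
traces on $Y$.

As $i$ increases, the partition which $\mathcal P_i$ induces on $Y$ changes at most $n-1$ times. So there are at most $Ln$ indices $i$ for which $\mathcal P_{i-L}$ and $\mathcal P_i$ induce different partitions. For every other $i$, the trace of a member of $F_i$ is empty or is the trace of a single cell. Any two traces of cells, from any levels, are nested or disjoint, so there are at most $2n$ of them, including the empty set.

Altogether $F$ has at most $2n+Lnt(en/t)^t$ traces on $Y$. Since $L\le t$, this is less than $2^n$ when $n=Ct$ for a sufficiently large absolute integer $C$. ■

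**Proof of Theorem 1.6:** Assume that $\dim(\Omega,d_K)<\infty$. For a kernel class, apply Proposition 2.4. For a convex symmetric class with $p<1$, take $\Phi$ from Proposition 2.2. By assertion 1, $K_\Phi$ generates $K$. By assertion 3, the domain has box dimension at most $\dim(\Omega,d_K)/\theta$ with respect to $K_\Phi$. Thus Proposition 2.4 applies to $K_\Phi$.

Conversely, suppose that $K\subset B\cdot\overline{\mathrm{absconv}}(F)$, where $F$ is a class of sets of VC dimension at most $d$. If $K$ is a kernel class, it has an entropy exponent $p<2$ by Theorems 1.2 and 1.3. So Proposition 2.2 is available in both cases.

Let $0<\varepsilon\le1$, let $J$ be a finite $\varepsilon$-separated subset of $(\Omega,d_K)$, and take $\nu$ from assertion 4. The class $F$ has finitely many restrictions to $J$. Hence, on $J$, every $f\in K$ equals $B\sum_{h}c_h(f)h$ with $h\in F$ and $\sum_h|c_h(f)|\le1$. By the Cauchy–Schwarz inequality,
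$$|f(x)-f(y)|^2\le B^2\sum_h|c_h(f)|\,|h(x)-h(y)|^2.$$
Integrating with respect to $\nu$, we find a probability measure $\nu'$ on $F$ with $d_\nu\le Bd_{\nu'}$ on $J$. Thus $J$ is $c\varepsilon^{1/\theta}$-separated with respect to $d_{\nu'}$, for a constant $c>0$.

But $d_{\nu'}$ is an $L_2$ distance on the dual class of $F$. The first two parts of Theorem 1.3 give $|J|\le C\varepsilon^{-2^{d+2}/\theta}$, so the box dimension is finite. ■

### 2.4 Applications

Theorems 1.2 and 1.4 show that the formula of Theorem 1.2 is exact for every individual kernel class.

**Corollary 2.5** *Let $K$ be a kernel class, and let $p_0$ be the infimum of its entropy exponents. Then $K$ is generated by a class with polynomial covering numbers if and only if $p_0<2$. In that case the infimum of the covering exponents of the classes which generate $K$ is $2p_0/(2-p_0)$.*

A Hölder continuous kernel on a bounded subset of $\mathbb R^k$ has a Hölder continuous feature map, so Theorem 1.6 applies to it. There is thus one VC class of sets such that, on every finite sample, each classifier given by the kernel is a weighted vote of members of that class. The margin is reduced by at most a factor which depends only on the kernel.

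**Corollary 2.6** *The unit ball of the Hölder space $C^s([0,1]^k)$ is generated by a VC class of sets if and only if $s>k/2$. The unit ball of the Sobolev space $H^s([0,1]^k)$ is generated by such a class for every $s>k/2$.*

**Proof:** For $s>k/2$ the Sobolev ball is a kernel class, and the Sobolev embedding theorem gives $d_K(x,y)\le C\|x-y\|^\beta$ for some $\beta>0$. Hence Theorem 1.6 applies. The Hölder ball is a bounded subset of $H^{s'}$ for $k/2<s'<s$.

For the converse, signed sums of $n^k$ disjoint bumps of height $cn^{-s}$ show that the entropy of the Hölder ball is at least $c\varepsilon^{-k/s}$ for small $\varepsilon$. If $s\le k/2$, Theorems 1.2 and 1.3 exclude generation by a VC class. ■

For comparison, the representations by half-spaces require Sobolev smoothness $s>k/2+1$ in Barron (1993), and $s\ge(k+1)/2$ in Mao et al. (2024).

**Remark 2.7** The main results remain true if "entropy exponent $p$" is replaced by $\mathrm{fat}_\varepsilon(K)=O(\varepsilon^{-p})$. Indeed, the former condition implies the latter. Conversely, for classes bounded by $1$ and $0<\varepsilon<1$, we have $\log N(\varepsilon,K)\le C\,\mathrm{fat}_{c\varepsilon}(K)\log(2/\varepsilon)$ (Mendelson and Vershynin, 2003). This gives every entropy exponent larger than $p$, which suffices because the hypotheses of Theorems 1.4 and 1.6 are strict inequalities.

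**Remark 2.8** Let $\Omega=\mathbb N$ and $\Phi(j)=j^{-1/D}e_j\in\ell_2$. The box dimension is $D$. With respect to the uniform measure on $\{1,\dots,n\}$, the class $K_\Phi$ contains an $n$-dimensional ball of radius $n^{-1/2-1/D}$. By Theorems 1.2 and 1.3, every class of sets which generates it has VC dimension at least $D/2$.

## 3. Classes with no small generating set

The examples are built from linear functions on the cube $Q_m=\{-1,1\}^m$, $m\ge2$. Their coefficient vectors must be few enough for their convex hull to have small entropy. At the same time, they must look like independent signs to any polynomial number of linear tests. The resulting polytope plays a role similar to that of the random polytopes of Gluskin (1981).

Put $k=\lceil\log^2m\rceil$. There are at most $(m+1)^{2k}$ monomials of degree at most $2k$ on $Q_m$, including the constant one. By Carathéodory's theorem there is a probability measure $\sigma$, supported on a set $S\subset Q_m$ with $|S|\le(m+1)^{2k}$, whose moments up to degree $2k$ are those of the uniform measure. Write $\ell_a(x)=\langle a,x\rangle$, and define two classes on $Q_m$ by
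$$Z_m=\mathrm{absconv}\{\ell_s:s\in S\},\qquad H_m=\{\ell_a:\|a\|_2\le1\}.$$
Note that $m^{-1/2}Z_m\subset H_m$.

### 3.1 Entropy estimates

**Lemma 3.1** *There are constants $C_p$, depending only on $p$, such that for every $\varepsilon>0$,*
$$\log N(\varepsilon,H_m)\le C_p\,m\,\varepsilon^{-p}\qquad(0<p\le2),$$
$$\log N(\varepsilon,Z_m)\le C_p\,m\log^3m\;\varepsilon^{-p}\qquad(0<p\le1).$$

**Proof:** Fix a probability measure $\mu$ on $Q_m$. The operator $a\mapsto\ell_a$ from $\ell_2^m$ to $L_2(\mu)$ has Hilbert–Schmidt norm $\sqrt m$. By Sudakov's inequality,
$$\log N\big(\varepsilon,H_m,L_2(\mu)\big)\le Cm\varepsilon^{-2}.$$
The Gaussian mean width of $\mathrm{absconv}(S)$ is at most $(2m\log(2|S|))^{1/2}$, so also
$$\log N\big(\varepsilon,\mathrm{absconv}(S),\ell_2^m\big)\le Cm\log^3m\;\varepsilon^{-2}.$$

Cover $\mathrm{absconv}(S)$ by Euclidean balls of radius $\sqrt\varepsilon$. The image of each ball is a translate of $\sqrt\varepsilon H_m$, which we cover by balls of radius $\varepsilon$ in $L_2(\mu)$. This gives
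$$\log N\big(\varepsilon,Z_m,L_2(\mu)\big)\le Cm\log^3m\;\varepsilon^{-1}.$$

Both assertions follow for $\varepsilon\ge1$. The two classes lie in a space of dimension at most $m$. Passing from radius $1$ to a radius $\varepsilon<1$ therefore adds at most $m\log(3/\varepsilon)\le C_pm\varepsilon^{-p}$ to the entropy. ■

### 3.2 Lower bounds on generating sets

In this subsection $L_2$ refers to the uniform measure on $Q_m$, for which the coordinate functions $x_1,\dots,x_m$ are orthonormal. Call a subspace $E\subset L_2$ *thin* if the orthogonal projection $P_E$ satisfies
$$\sum_{i=1}^m\|P_Ex_i\|^2\le\frac m2.$$
There are two sources of thin subspaces. The second is the usual level-one inequality on the cube.

**Lemma 3.2** *Every subspace of dimension at most $m/2$ is thin. So is the space of functions which are constant on the cells of a partition of $Q_m$ into at most $e^{m/4}$ cells.*

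**Proof:** The first claim follows from $\sum_i\|P_Ex_i\|^2\le\mathrm{tr}\,P_E$. For the second, let $A$ be a cell with measure $w_A$ and barycentre $z_A$. By Jensen's inequality,
$$e^{\|z_A\|^2}\le w_A^{-1}\,\mathbb Ee^{\langle z_A,x\rangle}\le w_A^{-1}e^{\|z_A\|^2/2}.$$
Therefore $\sum_i\|P_Ex_i\|^2=\sum_Aw_A\|z_A\|^2\le2\sum_Aw_A\log(1/w_A)\le m/2$. ■

The next lemma shows that a set of moderate size whose hull approximates a multiple of $Z_m$ cannot be close to a thin subspace.

**Lemma 3.3** *Let $G_0$ consist of at most $e^{2k}$ functions, each within distance $\varepsilon$ of a thin subspace $E$. If $\eta>0$ and every function in $\eta Z_m$ is within distance $\delta$ of $\mathrm{absconv}(G_0)$, then*
$$\frac{\eta m}2\le e\sqrt{2k}\,\varepsilon+\delta\sqrt m.$$

**Proof:** Let $R$ be the orthogonal projection onto $E^\perp$. Since $\sigma$ has the same second moments as the uniform measure,
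$$\int\|R\ell_s\|^2\,d\sigma(s)=\sum_i\|Rx_i\|^2\ge\frac m2.$$

For $g\in G_0$ put $v_g=(\langle Rg,x_i\rangle)_{i\le m}$. By Bessel's inequality, $\|v_g\|_2\le\varepsilon$. For every $s\in S$,
$$\eta\|R\ell_s\|^2=\langle\eta\ell_s,R\ell_s\rangle\le\max_{g\in G_0}|\langle g,R\ell_s\rangle|+\delta\sqrt m=\max_{g\in G_0}|\langle v_g,s\rangle|+\delta\sqrt m.$$

The moment condition on $\sigma$ and Khintchine's inequality give $\int\langle v_g,s\rangle^{2k}d\sigma\le(2k)^k\varepsilon^{2k}$. Thus the integral of the last maximum is at most $|G_0|^{1/(2k)}\sqrt{2k}\,\varepsilon\le e\sqrt{2k}\,\varepsilon$. Integrating the preceding inequality completes the proof. ■

From now on $m$ ranges over $2,4,8,\dots$, and $\Omega$ is the disjoint union of the cubes $Q_m$.

**Proposition 3.4** *Let $K$ be a class on $\Omega$ whose restriction to each $Q_m$ contains $\eta_mZ_m$, where $\eta_m>0$. Suppose that $G$ generates $K$.*

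1. *If $G$ has covering exponent $V$, then $\eta_m=O(m^{-1-1/V}\log m)$.*
2. *If $G$ has a finite pseudo-dimension, then $\eta_m=O(m^{-2}\log^2m)$.*
3. *If $G$ is a VC class of sets, then $\eta_m=O(m^{-b})$ for every $b>0$.*

**Proof:** After dividing $K$ by a constant, we may take $B=1$ in Definition 1.1. In all three cases $G$ has polynomial covering numbers. Fix $b>0$, put $\delta=m^{-b}$, and choose a $\delta$-net $G_0\subset G$ in $L_2(Q_m)$ with $\log|G_0|=O(\log m)$. Then $|G_0|\le e^{2k}$ for all large $m$, and every function in $\eta_mZ_m$ is within distance $\delta$ of $\mathrm{absconv}(G_0)$. By Lemma 3.3, if $G_0$ lies within distance $\varepsilon$ of a thin subspace, then
$$\eta_m\le C\,\frac{\varepsilon\log m}m+2m^{-b}.\tag{3.1}$$

In the first case, $G$ has an $\varepsilon$-cover with at most $m/2$ elements for some $\varepsilon=O(m^{-1/V})$. The span of this cover is thin. Apply (3.1) with $b=1+1/V$.

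In the second case take $b=2$. For $0<\varepsilon\le1$, consider the partition of $Q_m$ generated by the sets $\{g>j\varepsilon\}$, where $g\in G_0$ and $j\in\mathbb Z$. Only $O(1/\varepsilon)$ values of $j$ give nontrivial sets. For each fixed $j$, the VC dimension of these sets is at most the pseudo-dimension of $G$. By the second part of Theorem 1.3, the logarithm of the number of cells is $O(\varepsilon^{-1}\log m)$. It is at most $m/4$ if $\varepsilon=C'm^{-1}\log m$ and $C'$ is large enough.

Each $g\in G_0$ is uniformly within $\varepsilon$ of $\varepsilon\lceil g/\varepsilon\rceil$, which is constant on the cells. Lemma 3.2 and (3.1) now give the second assertion.

In the third case, the members of $G_0$ themselves cut $Q_m$ into polynomially many cells. For large $m$ they therefore belong to a thin subspace, and (3.1) holds with $\varepsilon=0$. ■

### 3.3 The examples

**Proof of Theorem 1.5:** For $m=2^l$ put $\lambda_m=(ml^5)^{-1/p}$.

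In the convex symmetric case $p\le1$. Let $K$ consist of all functions on $\Omega$ whose restriction to each $Q_m$ belongs to $\lambda_mZ_m$. This class is convex and symmetric, and it is bounded because $\lambda_mm\le1$.

In the kernel case $p\le2$. Let $\Phi$ send $x\in Q_m$ to the vector $\lambda_mx$ in the summand $\ell_2^m$ of the Hilbert sum $\bigoplus_m\ell_2^m$, and put $K=K_\Phi$. This map is bounded because $\lambda_m\sqrt m\le1$. The restriction of $K$ to $Q_m$ is $\lambda_mH_m$, which contains $\lambda_mm^{-1/2}Z_m$.

A probability measure on $\Omega$ is a mixture of probability measures on the cubes. The product of $\varepsilon$-covers for these measures is an $\varepsilon$-cover for the mixture. By Lemma 3.1, in both cases,
$$\log N(\varepsilon,K)\le C_p\sum_{l\ge1}2^l\,l^3\,\lambda_{2^l}^p\,\varepsilon^{-p}=C_p\,\varepsilon^{-p}\sum_{l\ge1}l^{-2}.$$
So $K$ has entropy exponent $p$.

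In both cases the restriction of $K$ to $Q_m$ contains $\eta_mZ_m$, where
$$\eta_m=m^{-1-\kappa}(\log_2m)^{-5/p}.$$
This violates the first bound of Proposition 3.4 if $1/V>\kappa$, the second if $\kappa<1$, and the third for every $\kappa$. ■

**Remark 3.5** Theorem 1.6 does not extend to $p=1$. To see this, replace each $Q_m$ in the domain by the $m$ points $\sqrt m\,e_1,\dots,\sqrt m\,e_m$, keeping $S$ and $\sigma$. Lemma 3.1 used only that the points have Euclidean norm $\sqrt m$. Lemma 3.3 and the first parts of Lemma 3.2 and Proposition 3.4 used only that the coordinate functions are orthonormal. Both properties still hold.

The convex symmetric class constructed for $p=1$ therefore has entropy exponent $1$, and no class with polynomial covering numbers generates it. Its values on the block of $m$ points are at most $m^{-1/2}$ in absolute value, so its domain has box dimension at most $2$.

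**Remark 3.6** The three notions of a small set remain different after taking convex hulls. For $p<1/2$, the convex symmetric class of Theorem 1.5 is generated by a bounded increasing sequence. By transitivity, no VC class of sets generates that sequence. For $1/2<p<1$, it is generated by a class with polynomial covering numbers, which in turn is generated by no class of finite pseudo-dimension.
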